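# A Short Termination Proof for the Adaptive Differential-Correction Algorithm

Claude

*Autonomous unpublished manuscript*

Kaufman, McCormick, and Taylor proved that their exchange algorithm for restricted range rational approximation stops at a good approximation, even though it discards points and solves its subproblems inexactly. A shorter proof, with the same error bounds, is given for both the finite and the infinite form of their theorem. As in their work, the problem must be feasible, and the two subproblem tolerances must add up to less than the exchange threshold. For infinite sets their conditions on numerators, denominators, and the search are retained, but the data need only be bounded: compactness and continuity are not used. An example shows that the condition on numerators cannot be omitted.

## 1. Introduction

Differential correction, due to Cheney and Loeb [6] and analyzed by Barrodale, Powell, and Roberts [1], computes uniform rational approximations by solving linear programs whose size grows with the data set. To handle large sets, Kaufman, McCormick, and Taylor [10] applied it to a changing sequence of small subsets; the resulting program is the subject of [9]. Their algorithm adds points where the fit is poor, discards points after a substantial rise in the computed error, and restores the previous subset after a fall. Their main result is that it terminates at a good approximation on the whole set. This is Theorem 2 of [10] for finite sets and Theorem 3 for compact sets.

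When the subsets are nested, convergence of such methods follows from the classical argument of Cheney and Goldstein [5] and Kelley [11]; see also [3, 4]. An iterate that fails at a point cannot be close to a later iterate that succeeds there, yet a bounded sequence in a finite-dimensional space has terms close together. Methods that discard constraints were studied by Topkis [13], Eaves and Zangwill [7], and Gonzaga and Polak [8], and the idea of discarding only after sufficient progress belongs to that literature. More recently, Schmid and Poursanidis [12] have combined discarding with inexact solutions, assuming a strictly convex objective and summable errors, and Bigi and Tomassini [2] discard constraints in a proximally regularized method. The present problem has no strict convexity, and its errors need not tend to zero.

The only proof of the theorem that we have seen is the one in [10]. It bounds the number of discards by an induction with two cases at the base and three in the step. For compact sets it goes on to a limiting argument for the denominators, a compactness argument for the approximations, and a second induction that forces the optimal errors to grow.

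We keep the plan of [10], which is to show first that the subsets are eventually nested. We also keep its way of finishing the finite case and reading off the final bounds. The two long steps are replaced. To bound the discards, we look at the *last* stage whose computed error is at least as large as at the previous discard; this gives the result in one chain of inequalities, without induction. For infinite sets, we clear denominators in the stopping test. The classical argument then handles the denominator, the error, and the range constraints together, and needs no topology on the set. Apart from the equivalence of norms and the Bolzano–Weierstrass theorem in finite dimensions, no outside result is used.

## 2. Notation and the Algorithm

Let $X=G\cup L\cup U$ be a set, finite for the moment. We are given real functions $f$ and $W>0$ on $X$, $l$ on $L$, and $u$ on $U$. We are also given spaces $\mathscr P=\langle\phi_1,\dots,\phi_n\rangle$ and $\mathscr Q=\langle\psi_1,\dots,\psi_m\rangle$ of real functions on $X$, and positive constants $\eta,\beta,\delta,\delta_1$. Put
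$$\varepsilon=\beta-\delta-\delta_1 .$$

For $Z\subseteq X$, let $\mathscr R(Z)$ consist of the quotients $P/Q$ with $P\in\mathscr P$, $Q=\sum q_i\psi_i$, $\max|q_i|=1$, and $Q\ge\eta$ on $Z$. Define
$$\rho(Z)=\inf\Big\{\sup_{G\cap Z}W|f-R| :\ R\in\mathscr R(Z),\ R\ge l\text{ on }L\cap Z,\ R\le u\text{ on }U\cap Z\Big\},$$
where a supremum over the empty set is $0$. Enlarging $Z$ cannot decrease $\rho(Z)$. Write $\mathscr R=\mathscr R(X)$ and $\rho=\rho(X)$. As in [10], we assume that some member of $\mathscr R$ satisfies the range constraints, so that $\rho<\infty$.

At stage $k=0,1,\dots$ the algorithm has a set $X_k\subseteq X$ and computes $R_k=P_k/Q_k\in\mathscr R(X_k)$. Set $\rho_k=\rho(X_k)$ and $\Delta_k=\sup_{G\cap X_k}W|f-R_k|$. The accuracy required of this computation is
$$
\begin{gathered}
\rho_k-\delta_1\le\Delta_k\le\rho_k+\delta,\\
R_k\ge l-\delta_1\ \text{ on }L\cap X_k,\qquad R_k\le u+\delta_1\ \text{ on }U\cap X_k .
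\end{gathered}\tag{1}
$$
By the monotonicity of $\rho(\cdot)$, the first line gives
$$0\le\Delta_k\le\rho+\delta,\qquad\text{and}\qquad \Delta_k\ge\Delta_h-\delta-\delta_1\ \text{ whenever }X_h\subseteq X_k.\tag{2}$$

The error $E_k(x)$ is defined to be $(\Delta_k+1)10^6$ if $Q_k(x)<\eta$. Otherwise it is the largest of the values at $x$ of
$$0,\qquad W|f-R_k|,\qquad \Delta_k+l-R_k,\qquad \Delta_k+R_k-u,$$
the last three being included only on $G$, $L$, and $U$, respectively. This is the function $|e_k|$ of [10]. For $0\le t<10^6$, clearing denominators shows that $E_k(x)\le\Delta_k+t$ if and only if
$$
\begin{aligned}
\eta&\le Q_k,\\
W|fQ_k-P_k|&\le(\Delta_k+t)Q_k &&(\text{if }x\in G),\\
(l-t)Q_k&\le P_k &&(\text{if }x\in L),\\
P_k&\le(u+t)Q_k &&(\text{if }x\in U)
\end{aligned}\tag{3}
$$
all hold at $x$.

The algorithm searches $X$ for a point $x_k$ with $E_k(x_k)>\Delta_k+\beta$. If there is none, it stops and returns $R_k$. Otherwise it chooses a set $A_k\subseteq X$ containing $x_k$ and makes an exchange. We say that such a stage $k$ *discards* if $k=0$, or if $k\ge1$ and
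$$\Delta_k>\max(\Delta_{k-1},\Delta_{k-2})+\beta,\tag{4}$$
where $\Delta_{-1}=0$. If stage $k$ discards, let $S_k=\{x\in X_k:E_k(x)\ge\Delta_k-TOL\}$, where $TOL>0$ is fixed. If it does not, let $S_k=X_k$. The next set is
$$
X_{k+1}=\begin{cases}S_k\cup A_k\cup X_{k-1},& k\ge1\text{ and }\Delta_k<\Delta_{k-1},\\ S_k\cup A_k,&\text{otherwise.}\end{cases}
$$

The particular choices of $X_0$ and $A_k$ made in [10] do not matter here. Besides $x_k\in X_{k+1}$, we use only two properties of the exchange:

(a) $X_k\subseteq X_{k+1}$ if stage $k$ does not discard;

(b) $X_k\subseteq X_{k+2}$ if $\Delta_{k+1}<\Delta_k$.

## 3. Convergence Results

We first bound the number of discards, and then treat finite and infinite sets in turn. The theorems are numbered as in [10].

**Lemma 1.** *Suppose that $\varepsilon>0$ and that* (2) *holds. If $i<j$ are successive discarding stages, then $\Delta_j>\Delta_i+\varepsilon$. Consequently at most $1+(\rho+\delta)/\varepsilon$ stages discard.*

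*Proof.* Let $h$ be the largest index with $i\le h<j$ and $\Delta_h\ge\Delta_i$. Then $X_h\subseteq X_k$ for some $k\in\{j-2,j-1\}$. Indeed, if $h$ is not itself one of these two indices, then $\Delta_{h+1}<\Delta_i\le\Delta_h$, so $X_h\subseteq X_{h+2}\subseteq X_{j-1}$ by (b) and (a). Now (4) and (2) give
$$\Delta_j>\Delta_k+\beta\ge\Delta_h+\varepsilon\ge\Delta_i+\varepsilon .$$
The count follows because all computed errors lie in $[0,\rho+\delta]$. ∎

**Theorem 2.** *Let $X$ be finite, let $\varepsilon>0$ and $\beta<10^6$, and suppose that each $R_k\in\mathscr R(X_k)$ satisfies* (1). *Then the algorithm stops at some stage $N$, with $R_N\in\mathscr R$ and*
$$\sup_G W|f-R_N|\le\rho+\beta+\delta,\qquad R_N\ge l-\beta\ \text{ on }L,\qquad R_N\le u+\beta\ \text{ on }U.$$

*Proof.* By (1), $E_k\le\Delta_k+\delta_1<\Delta_k+\beta$ on $X_k$, so $x_k\notin X_k$. Thus every exchange that does not discard strictly enlarges the set. Since $X$ is finite and only finitely many stages discard, the algorithm stops at some stage $N$. There (3) holds throughout $X$ with $t=\beta$. Hence $R_N\in\mathscr R$, and the bounds follow on dividing by $Q_N$ and using $\Delta_N\le\rho+\delta$. ∎

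For infinite $X$, the algorithm is modified in [10] to leave a margin in the denominators and to allow an incomplete search. Define $\mathscr R^*(Z)$, $\mathscr R^*$, $\rho_k^*$, and $\rho^*$ with $4\eta$ in place of $\eta$, and assume that some member of $\mathscr R^*$ satisfies the range constraints. Define $E_k^*$ with $2\eta$ in place of $\eta$. The search now looks for a point $x_k$ with $E_k^*(x_k)>\Delta_k+\beta$, and the algorithm stops if it finds none. The exchange rule is unchanged.

**Theorem 3.** *Let $X$ be any set, and let $f$, $W$, $l$, $u$, and all the $\phi_i$ and $\psi_i$ be bounded. Let $\varepsilon>0$, $\gamma>0$, and $\beta+\gamma<10^6$. Suppose that*

(i) *each $R_k$ belongs to $\mathscr R^*(X_k)$ and satisfies* (1) *with $\rho_k^*$ in place of $\rho_k$;*

(ii) *either $L\cup U\subseteq G$, or $\phi_1,\dots,\phi_n$ are linearly independent on $G\cap X_k$ for all but finitely many $k$;*

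(iii) *the search at stage $k$ succeeds whenever $E_k(x)>\Delta_k+\beta+\gamma$ for some $x\in X$.*

*Then the modified algorithm stops at some stage $N$, with $R_N\in\mathscr R$ and*
$$
\begin{gathered}
\sup_G W|f-R_N|\le\rho^*+\beta+\gamma+\delta,\\
R_N\ge l-\beta-\gamma\ \text{ on }L,\qquad R_N\le u+\beta+\gamma\ \text{ on }U.
\end{gathered}
$$

*Proof.* Feasibility and boundedness give $\rho^*<\infty$. By (i), the inequalities (2), and hence Lemma 1, hold with $\rho^*$ in place of $\rho$. If the algorithm stops at stage $N$, then (iii) gives (3) throughout $X$ with $t=\beta+\gamma$, and the conclusions follow as before.

Suppose that it never stops. By Lemma 1 and (a), $X_K\subseteq X_{K+1}\subseteq\cdots$ for some $K$. Put $Y=\bigcup_{k\ge K}X_k$.

The numbers $\Delta_k$ are bounded, and the $Q_k$ are uniformly bounded by their normalization. To bound the $P_k$ on $Y$, choose a finite set $F\subseteq G\cap Y$ for which $\{P\in\mathscr P:P=0\text{ on }F\}$ has least dimension. Any $P\in\mathscr P$ that vanishes on $F$ then vanishes on $G\cap Y$, and hence on $Y$ under either alternative in (ii). So $\sup_F|P|$ is a norm on the finite-dimensional space $\mathscr P|_Y$, and is equivalent to $\sup_Y|P|$. For large $k$ we have $F\subseteq G\cap X_k$, and therefore
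$$|P_k|\le(|f|+\Delta_k/W)\,Q_k\quad\text{on }F.$$
As $F$ is finite, the $P_k$ are bounded in these norms. By the Bolzano–Weierstrass theorem, there is a subsequence along which $\Delta_k$ converges and $P_k$, $Q_k$ converge uniformly on $Y$.

The test $E_k^*(x)\le\Delta_k+\beta$ consists of the inequalities (3) with $(\eta,t)$ replaced by $(2\eta,\beta)$. By (i), they hold on $X_k$ even with $(4\eta,\delta_1)$. On $X_k$, therefore, the right side of each inequality in the test exceeds the left side by at least
$$s=\min\{2\eta,\ 4\eta(\beta-\delta_1)\}>0 .$$
Since the data are bounded, each side converges along the subsequence, uniformly on the part of $Y$ where the inequality applies. Choose $K\le i<j$ in the subsequence so large that replacing $j$ by $i$ changes each side by less than $s/2$. Then stage $i$ also passes the test on $X_j$; that is, $E_i^*\le\Delta_i+\beta$ on $X_j$. This contradicts $x_i\in X_{i+1}\subseteq X_j$. ∎

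Theorem 3 of [10] assumes in addition that $X$ and the $X_k$ are compact, that the data are continuous, and that $W$ is bounded away from zero on $G$. It is thus a special case of the theorem above.

## 4. An Example and Conclusions

Hypothesis (ii) was used only to bound the numerators. It cannot be omitted, even for polynomial data on an interval with exact computations. Take
$$X=L=[0,2],\qquad G=\{0\},\qquad U=\varnothing,\qquad f=l=0,\qquad W=1,$$
with $\mathscr P=\langle x,x^2\rangle$, $\mathscr Q=\langle1\rangle$, $\eta\le\frac14$, and $\delta+\delta_1<\beta<1$. Let
$$X_k=\{0,2\}\cup\{1,2^{-1},\dots,2^{-k}\},\qquad R_k(x)=4^{k+1}x(x-2^{-k}).$$
Then $R_k\ge0$ on $X_k$ and $\Delta_k=\rho_k^*=0$, so $R_k$ is a best approximation on $X_k$. The function $E_k^*$ attains its maximum value $1>\beta$ at $x_k=2^{-k-1}$. With $A_k=\{x_k\}$ we have $S_k=X_k$ at every stage, and the exchange produces exactly the displayed sets. This run satisfies (i) and (iii) and never stops.

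The proofs also separate the roles of the tolerances. The inequality $\beta>\delta+\delta_1$ serves only to limit the discards; once the sets are nested, $\beta>\delta_1$ is enough.

Finally, under the hypotheses of Theorem 2, the sets $X_1,\dots,X_N$ split into strictly increasing chains of nonempty subsets of $X$, one following each discard. Lemma 1 therefore gives the explicit, though crude, bound
$$N\le\Big(1+\frac{\rho+\delta}{\varepsilon}\Big)|X|.$$
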